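\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cp}{\mathbf{C}^+}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ke}{\mathcal{K}_{\exp}}
\newcommand{\Bern}{\mathcal{B}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\wE}{\widehat E}
\renewcommand{\Re}{\mathrm{Re}\,}
\newcommand{\pf}[1]{\par\medskip\noindent{\it Proof of #1}. }
\title{The limits of stable prediction from the output of a non-causal filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer knows the past of a process of unit energy and the past output of a bounded time-invariant non-causal filter, both up to noise of $L_2$-norm $\delta$. The task is to predict convolutions of the future with exponentially decaying kernels. With the ideal low-pass filter, the worst-case error for an exponential kernel is at least of order $\delta^{1/2}$. We construct an arbitrarily small perturbation of this filter that gives the error $\delta^{1-o(1)}$ or better for each kernel, and we find the exact limit of such improvements. For nondecreasing $\varphi\ge1$, a single filter giving the error $O(\delta e^{\varphi(\log(1/\delta))})$ for each kernel exists if and only if $\int_1^\infty\varphi(L)L^{-2}dL=\infty$. For any fixed number $m\ge2$ of filters, the condition is that $\varphi$ be unbounded. Constants may depend on the kernel. The upper bounds are attained by linear causal predictors, and the lower bounds hold for all predictors.
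\\ {\bf Key words}: prediction, low-pass filters, minimax error, Hardy spaces, Hankel operators, quasianalyticity.
\\ AMS classification: 60G25, 93E10, 30H10, 47B35.
\end{abstract}

\section{Introduction}
This paper concerns pathwise prediction of continuous time processes whose spectrum is unrestricted. Dokuchaev (2008) showed that certain convolutions over the future of a band-limited or high-frequency process can be approximated by convolutions over its past. He deduced that a general process of finite energy becomes predictable once the past output of an ideal low-pass filter is available, and he pointed out that his predictors are not robust. The effect of noise on their discrete time versions was estimated in Dokuchaev (2012). For the ideal filter, the optimal error under noise of size $\delta$ follows from the classical theory of analytic continuation from a part of the boundary; see Grabovsky and Hovsepyan (2021) for sharp estimates of this type. For an exponential kernel the error is a power of $\delta$. Its exponent never exceeds $1/2$, and it is arbitrarily small for some kernels.

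We ask how much can be gained by changing the filter. The filter is chosen once and has to serve all kernels. It turns out that a small ripple added to the ideal filter brings the exponent up to $1-o(1)$ for every exponentially decaying kernel. The attainable rates are described exactly by a logarithmic integral. For example, the rate
\[
\delta^{\,1-(\log\log(1/\delta))^{-\beta}},\qquad \beta>0,
\]
is attainable for all these kernels with one bounded filter if and only if $\beta\le1$. The lower bound comes from a dichotomy: a filter that passes the threshold for one nonzero kernel with rational transform admits no power rate at all for almost every exponential kernel. With two filters this obstruction disappears, and every rate of the form in the abstract is attainable, except $O(\delta)$.

The problem is equivalent to asking how stably a Hankel operator can be inverted. The closest results that we know are qualitative. Douglas, Shapiro and Shields (1970) described the cyclic vectors of the backward shift, and thereby the injective Hankel operators; their examples include lacunary series. G\'erard and Grellier (2014, Theorem 4 of the arXiv version) showed, for generic compact Hankel operators, that injectivity holds exactly when the constant function lies in the closure of the range but not in the range. In our terms, the rate $O(\delta)$ for one exponential kernel is incompatible with predictability for all of them. Our dichotomy is a quantitative counterpart of this fact. Its proof borrows the comparison of consecutive approximants from Gonchar's (1968) theory of generalized analytic continuation; see also Ross and Shapiro (2002). The integral condition has the form familiar from Beurling's quasianalyticity theorem (Koosis (1988), Chapter VII). To our knowledge, the threshold and the filters attaining it are new.

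\section{Definitions}
Let $\Cp=\{p:\Re p>0\}$, and let $H^2$, $H^\infty$ be the Hardy spaces on $\Cp$. We write $X(i\omega)=(\F x)(i\omega)=\int e^{-i\omega t}x(t)dt$. Functions of $\omega\in\R$ are identified with functions of $p=i\omega$, and Hardy functions with their boundary values. Set
\[
\|X\|_2^2=\frac1{2\pi}\int_\R|X(i\omega)|^2d\omega,\qquad \|X\|_*=\|X\|_2+\|X\|_\infty .
\]
Let $P$ be the orthogonal projection of $L_2$ onto $H^2$, and let $\Pi=I-P$. In the time domain, these are the restrictions to $t>0$ and to $t<0$. We use the basic properties of outer functions, and the fact that an $H^2$ function with bounded boundary values belongs to $H^\infty$ (Duren (1970)).

\begin{definition}
For $\sigma>0$, let $\K_\sigma$ consist of the complex functions $k$ that vanish for $t>0$ and satisfy $|k|_\sigma:=\|e^{-\sigma t}k(t)\|_{L_2(\R)}<\infty$. Let $\Ke=\bigcup_{\sigma>0}\K_\sigma$. For $\lambda\in\Cp$, let $k_\lambda(t)=e^{\lambda t}\Ind_{\{t\le0\}}$. Let $\K\subset\Ke$ be the linear span of the functions $t^jk_\lambda(t)$, $j=0,1,\dots$, $\lambda\in\Cp$.
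\end{definition}
The class $\K$ contains all kernels considered in Dokuchaev (2008). We write $K=\F k$; in particular, $K_\lambda(p)=1/(\lambda-p)$. The process to be predicted is
\[
y(t)=\int_t^{\infty}k(t-s)x(s)ds,\qquad x\in L_2(\R).
\]

A {\it filter} is any function in $L_\infty(\R)$, regarded as a transfer function. Causality is not required. Given filters $\chi=(\chi_1,\dots,\chi_m)$, put $\chi_0=1$ and $u_j=\F^{-1}(\chi_jX)$, so that $u_0=x$. The observer receives $z_j=u_j+\xi_j$, $j=0,\dots,m$, where
\begin{equation}\label{model}
\|x\|_{L_2(\R)}\le1,\qquad \|\xi_j\|_{L_2(\R)}\le\delta .
\end{equation}
When $m=1$, we write $\chi$ for $\chi_1$.

\begin{definition}
The minimax prediction error is
\[
E_\chi(k,\delta)=\inf_\Phi\ \sup\ \bigl|y(0)-\Phi\bigl(z_0|_{(-\infty,0)},\dots,z_m|_{(-\infty,0)}\bigr)\bigr|,
\]
where the supremum is taken under (\ref{model}), and the infimum is over all mappings $\Phi$, linear or not. The error bound for linear predictors is
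\begin{equation}\label{lin}
\wE_\chi(k,\delta)=\inf_{A_j\in H^2\cap H^\infty}\Bigl\{\Bigl\|K-\sum_{j=0}^mA_j\chi_j\Bigr\|_*+\delta\sum_{j=0}^m\|A_j\|_*\Bigr\}.
\end{equation}
\end{definition}
The functions $A_j$ in (\ref{lin}) define the causal predictor
\[
\widehat y(t)=\sum_{j=0}^m\int_{-\infty}^t\widehat k_j(t-s)z_j(s)ds,\qquad \widehat k_j=\F^{-1}A_j .
\]
Under (\ref{model}), the expression in braces bounds $\|y-\widehat y\|_{L_\infty(\R)}+\|y-\widehat y\|_{L_2(\R)}$. In particular, $E_\chi\le\wE_\chi$. We prove upper bounds for $\wE_\chi$ and lower bounds for $E_\chi$.

\begin{definition}
A {\it step filter} is a function on $\R$ that is piecewise constant with finitely many pieces. A {\it ripple} is a continuous, even, $2\pi$-periodic function $r:\R\to[-1,1]$.
\end{definition}
Examples of step filters are $0$ and the ideal low-pass filter $\chi_L=\Ind_{\{|\omega|\le\Omega\}}$, where $\Omega>0$. A ripple with Fourier coefficients $c_\nu$ transforms $x(t)$ into $\sum_\nu c_\nu x(t+\nu)$.

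Throughout, $\varphi:[1,\infty)\to[1,\infty)$ is a nondecreasing function. Asymptotic statements about errors refer to $\delta\to0$. Their constants, and the range of $\delta$ in which they hold, may depend on the filters and on the kernel.

\section{The main result}
\subsection{Prediction with one filter}
\begin{theorem}\label{T1}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\int_1^\infty\varphi(L)L^{-2}dL=\infty$.
\item[(ii)] There is a filter $\chi$ such that $E_\chi(k_\lambda,\delta)=O\bigl(\delta e^{\varphi(\log(1/\delta))}\bigr)$ for each real $\lambda>0$.
\item[(iii)] There is a ripple $r$ such that, for each step filter $S$, each $\eta>0$, and each $k\in\Ke$,
\[
\wE_{S+\eta r}(k,\delta)\le\delta e^{\varphi(\log(1/\delta))}\quad\hbox{for all sufficiently small }\delta .
\]
\end{itemize}
\end{theorem}

The necessity of (i) follows from a stronger statement. Recall that a set of zero logarithmic capacity has zero area and meets each line in a set of zero length.

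\begin{theorem}\label{T2}
Let $\int_1^\infty\varphi(L)L^{-2}dL<\infty$, and let $\chi$ be a filter such that
\[
E_\chi(k,\delta)=O\bigl(\delta e^{\varphi(\log(1/\delta))}\bigr)
\]
for at least one nonzero $k\in\K$. Then, for all $\lambda\in\Cp$ outside a set of zero logarithmic capacity,
\begin{equation}\label{bad}
\int_1^\infty\log^+\frac1{E_\chi(k_\lambda,e^{-L})}\,\frac{dL}{L^2}<\infty .
\end{equation}
For these $\lambda$, we have $\delta^{-\gamma}E_\chi(k_\lambda,\delta)\to\infty$ for every $\gamma>0$.
\end{theorem}

\begin{remark}
A single exponential kernel can always be served well. For $\chi=K_\lambda$, the choice $A_1=2\Re\lambda/(p+\bar\lambda)$, $A_0=K_\lambda(1-A_1)$ gives $\wE_\chi(k_\lambda,\delta)=O(\delta)$. Theorem \ref{T2} describes what such a choice costs for the other kernels.
\end{remark}

A filter of the kind in Theorem \ref{T1} might be expected to put substantial weight on the distant future. For the rate $\delta^{1-o(1)}$, any subexponential decay of the weights is allowed.

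\begin{theorem}\label{T3}
Let $v(\nu)\ge0$ and $v(\nu)=o(\nu)$ as $\nu\to+\infty$. There is a ripple $r$ with Fourier coefficients $c_\nu=O(e^{-v(|\nu|)})$ such that
\[
\wE_{S+\eta r}(k,\delta)=O(\delta^\gamma)
\]
for each step filter $S$, each $\eta>0$, each $k\in\Ke$, and each $\gamma<1$.
\end{theorem}
In particular, $r$ can be infinitely differentiable. Exponential decay is impossible, by Proposition \ref{P1}(ii) below.

\subsection{Prediction with several filters}
\begin{theorem}\label{T4}
\begin{itemize}
\item[(i)] For any filters $\chi=(\chi_1,\dots,\chi_m)$, the set of $\lambda$ such that $E_\chi(k_\lambda,\delta)=O(\delta)$ has no limit points in $\Cp$.
\item[(ii)] If $\varphi$ is unbounded, then there is a pair of ripples $\chi=(\chi_1,\chi_2)$ such that, for each $k\in\Ke$, we have $\wE_\chi(k,\delta)\le\delta e^{\varphi(\log(1/\delta))}$ for all sufficiently small $\delta$.
\end{itemize}
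\end{theorem}

\section{On ideal and nearly ideal low-pass filters}
Let $\theta(\lambda)$ be the harmonic measure of the segment $[-i\Omega,i\Omega]$ in $\Cp$ at $\lambda$. For real $\lambda$, it equals $\frac2\pi\arctan(\Omega/\lambda)$. Statement (i) below is a form of the classical two-constants estimate and is included for comparison.

\begin{proposition}\label{P1}
\begin{itemize}
\item[(i)] For each $\lambda\in\Cp$, both $E_{\chi_L}(k_\lambda,\delta)$ and $\wE_{\chi_L}(k_\lambda,\delta)$ have the exact order $\delta^{\min(\theta(\lambda),1-\theta(\lambda))}$.
\item[(ii)] Suppose that a filter $\chi$ vanishes for $|\omega|>\Omega$, or that $\chi=S+r$, where $S\in\{0,\chi_L\}$ and $r$ is a $2\pi$-periodic function with exponentially decaying Fourier coefficients. Then there is no $\gamma>0$ such that $E_\chi(k_\lambda,\delta)=O(\delta^\gamma)$ for each real $\lambda>0$.
\end{itemize}
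\end{proposition}

In contrast, Theorem \ref{T1} applied to $\chi=\eta+(1-2\eta)\chi_L+\eta r$ gives the following.

\begin{corollary}
Let $\int_1^\infty\varphi(L)L^{-2}dL=\infty$ and $0<\eta<1/2$. There is an even filter $\chi$ with $0\le\chi\le1$ and $\|\chi-\chi_L\|_\infty\le2\eta$ such that $\wE_\chi(k,\delta)=O\bigl(\delta e^{\varphi(\log(1/\delta))}\bigr)$ for each $k\in\Ke$.
\end{corollary}
Thus every rate in Theorem \ref{T1} that is attainable at all is attained by zero-phase filters arbitrarily close to the ideal one. By Proposition \ref{P1}(ii), some leakage in the stop band is necessary even for a common power rate.

\section{Proofs}
The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\delta$ or on the indices $j,n$. We set
\[
\e_n=\exp(-2^n),\qquad n\ge1 .
\]
Then $\e_{n+1}=\e_n^2$, $\ \sum_{j\ge n}\e_j\le2\e_n$, and $\sum_{j\le n}\e_j^{-1}\le2\e_n^{-1}$.

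\subsection*{Lower bounds}
The first lemma is the usual duality of optimal recovery (cf.\ Melkman and Micchelli (1979)).

\begin{lemma}\label{L1}
\begin{itemize}
\item[(i)] Let $J\ge0$ be defined by
\[
J^2=\min_{A_j\in H^2}\Bigl\{\Bigl\|K-\sum_{j=0}^mA_j\chi_j\Bigr\|_2^2+\delta^2\sum_{j=0}^m\|A_j\|_2^2\Bigr\}.
\]
Then $J\le E_\chi(k,\delta)\le\sqrt{m+2}\,J$.
\item[(ii)] Let $m=1$, $f,g\in H^\infty$, $\|f\|_\infty\le1$, and $\|g-\chi f\|_\infty\le\delta$. Then $E_\chi(k_\lambda,\delta)\ge|f(\lambda)|/|1+\lambda|$ for all $\lambda\in\Cp$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{L1}}
If $\|X\|_2\le1$ and $\|\Pi(\chi_jX)\|_2\le\delta$ for $j=0,\dots,m$, then both $x$ and $-x$ are compatible with zero observations. Hence $E_\chi(k,\delta)\ge|y(0)|$ for any such $X$. For (ii), take $X=f/(1+p)$ and note that $y(0)=X(\lambda)$.

In (i), the minimum is attained since the functional is continuous, convex and coercive. Let $R=K-\sum A_j\chi_j$ for the minimizer. The normal equations are $P(\bar\chi_jR)=\delta^2A_j$, and they give $\langle K,R\rangle=J^2$. If $J>0$, take $X=\bar R/J$. Then $\|X\|_2\le1$, $y(0)=J$, and
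\[
\|\Pi(\chi_jX)\|_2=\|P(\bar\chi_jR)\|_2/J=\delta^2\|A_j\|_2/J\le\delta .
\]
This proves the lower bound. The linear predictor with the transfer functions $A_j$ has an error at $t=0$ of at most $\|R\|_2+\delta\sum\|A_j\|_2\le\sqrt{m+2}\,J$. $\Box$

\pf{Theorem \ref{T2}}
We convert good predictors for $k$ into processes that are almost invisible to the observer. Put $\varphi_n=\varphi(2^n)$; then $\sum2^{-n}\varphi_n<\infty$.

{\it Step 1.} By Lemma \ref{L1}(i) with $\delta=\e_n$, there are $A_n,B_n\in H^2$ such that
\[
\|B_n\|_2\le Ce^{\varphi_n},\qquad \|R_n\|_2\le C\e_ne^{\varphi_n},\qquad R_n:=K-A_n-B_n\chi .
\]
The function $K$ is rational, nonzero and strictly proper, and its poles lie in $\Cp$. Let $\Theta$ be the finite Blaschke product whose zeros are these poles, with the same multiplicities, and let $\lambda_0$ be one of them. Then $\Theta K\in H^2$, $(\Theta K)(\lambda_0)\ne0$, and $\Theta(\lambda_0)=0$.

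Let $h_n$ be the outer function with
\[
1/|h_n|=(1+\|\chi\|_\infty)\,(1+|B_n|+|R_n|/\e_n)\quad\hbox{on }i\R .
\]
By the Cauchy--Schwarz inequality, the Poisson integral of the right side at $\lambda_0$ is at most $Ce^{\varphi_n}$. Jensen's inequality gives $|h_n(\lambda_0)|\ge ce^{-\varphi_n}$. Set
\[
f_n=h_n\Theta B_n,\qquad g_n=h_n\Theta(K-A_n).
\]
These functions belong to $H^2$, and $g_n-\chi f_n=h_n\Theta R_n$. It follows that $f_n,g_n\in H^\infty$ and
\begin{equation}\label{fg}
\|f_n\|_\infty\le1,\quad\|g_n\|_\infty\le1,\quad\|g_n-\chi f_n\|_\infty\le\e_n,\quad|g_n(\lambda_0)|\ge ce^{-\varphi_n}.
\end{equation}
The series of nonnegative superharmonic functions
\[
U=\sum_n2^{-n}\log(1/|g_n|)
\]
therefore converges at $\lambda_0$. Hence $U$ is superharmonic on $\Cp$, and it is finite outside a set of zero capacity (Ransford (1995), Section 3.5). We need the same conclusion with $f_n$ in place of $g_n$.

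{\it Step 2.} On the imaginary axis,
\[
f_{n+1}g_n-f_ng_{n+1}=f_{n+1}(g_n-\chi f_n)-f_n(g_{n+1}-\chi f_{n+1}).
\]
The left side belongs to $H^\infty$, so its modulus is at most $2\e_n$ throughout $\Cp$. For $\psi_n=f_n/g_n$ we obtain
\begin{equation}\label{tel}
|\psi_{n+1}-\psi_n|\le\frac{2\e_n}{|g_ng_{n+1}|}\quad\hbox{wherever }g_ng_{n+1}\neq0\hbox{ in }\Cp .
\end{equation}

{\it Step 3.} We find a point $p_1\in\Cp$ such that $U(p_1)<\infty$ and $\psi_n(p_1)$ has a nonzero limit. Let $Z_t$ be a planar Brownian motion starting at $\lambda_0$, and let $\zeta$ be the time when it first hits $i\R$. Then $\zeta<\infty$ a.s., and the law of $Z_\zeta$ is absolutely continuous. We use Doob's theorem: if $h\in H^\infty$, then a.s.\ $h(Z_t)$ tends, as $t\uparrow\zeta$, to the nontangential boundary value $h(Z_\zeta)$ (see Durrett (1984)). Thus, a.s., all $f_n(Z_t)$ and $g_n(Z_t)$ are continuous on $[0,\zeta]$, and $|g_n-\chi f_n|\le\e_n$ at $Z_\zeta$ for all $n$.

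The function $\min\{\log(1/|g_n|),2^{n-2}\}$ is nonnegative, bounded, continuous and superharmonic. Optional stopping gives
\[
{\bf P}\bigl(|g_n(Z_t)|\le\e_n^{1/4}\hbox{ for some }t<\zeta\bigr)\le2^{2-n}\log(1/|g_n(\lambda_0)|).
\]
The sum of the right sides is $4U(\lambda_0)<\infty$. By the Borel--Cantelli lemma, a.s.\ for all large $n$ we have $|g_n(Z_t)|\ge\e_n^{1/4}$ on the whole of $[0,\zeta]$. For such $n$, (\ref{tel}) and (\ref{fg}) give
\[
\sup_{0\le t\le\zeta}|\psi_{n+1}(Z_t)-\psi_n(Z_t)|\le2\e_n^{1/4},\qquad
|1-\chi(Z_\zeta)\psi_n(Z_\zeta)|\le\e_n^{3/4}.
\]
So $\psi_n(Z_t)$ converges uniformly on $[0,\zeta]$ to a continuous function $\Psi(t)$, and $\chi(Z_\zeta)\Psi(\zeta)=1$. In particular, $\Psi(t)\ne0$ for all $t$ close to $\zeta$. The set $\{U=\infty\}$ has zero area, so a.s.\ $U(Z_t)<\infty$ for all rational $t\in(0,\zeta)$. We take one path with all these properties and put $p_1=Z_t$ for a rational $t<\zeta$ close to $\zeta$.

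{\it Step 4.} By Step 3, $|f_n(p_1)|\ge c|g_n(p_1)|>0$ for all $n\ge n_0$, with some $n_0$. Hence
\[
U_1=\sum_{n\ge n_0}2^{-n}\log(1/|f_n|)
\]
is finite at $p_1$. As in Step 1, $U_1$ is finite outside a set of zero capacity. Fix $\lambda$ with $U_1(\lambda)<\infty$. The function $G(L)=\log^+(1/E_\chi(k_\lambda,e^{-L}))$ is nondecreasing. By (\ref{fg}) and Lemma \ref{L1}(ii),
\[
G(2^n)\le C+\log(1/|f_n(\lambda)|).
\]
Thus $\sum2^{-n}G(2^n)<\infty$, which gives (\ref{bad}). Finally, $G(L)/L\le\int_L^\infty G(s)s^{-2}ds\to0$, which gives the last statement of the theorem. $\Box$

\subsection*{Construction of the predictors}
The next lemma produces predictors from an approximate identity $a+b\chi\approx1$, where $a$ and $b$ contain a long delay. The sizes of $a$ and $b$ enter only through a logarithmic mean, so they are allowed to be very large on a small set of frequencies.

\begin{lemma}\label{L2}
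Let $\chi$ be a filter, let $T,\e>0$, and let $a,b\in e^{-Tp}H^\infty$. Put
\[
W=1+|a|+|b|+|1-a-b\chi|/\e ,
\]
and suppose that $\int_I\log W\,d\omega\le s$ for every interval $I$ of length $2\pi$. Then, for $k\in\K_\sigma$,
\[
\wE_\chi(k,\delta)\le Ce^{Cs}(\delta+\e+e^{-\sigma T}),
\]
where $C$ depends only on $k$, $\sigma$ and $\|\chi\|_\infty$.
\end{lemma}

\pf{Lemma \ref{L2}}
For $q\in\K_\sigma$ and $Q=\F q$, write $|Q|_\sigma=|q|_\sigma$. For $h\in H^\infty$ we have
\begin{equation}\label{strip}
\|Q\|_*\le C|Q|_\sigma,\qquad |\Pi(hQ)|_\sigma\le|Q|_\sigma\sup_{\Re p=\sigma}|h(p)| .
\end{equation}
The first inequality follows from the Cauchy--Schwarz inequality. For the second one, note that $hQ$ belongs to the Hardy space $H^2$ of the strip $0<\Re p<\sigma$. By the Paley--Wiener theorem, its boundary function on $\Re p=\sigma$ is the Fourier transform of $e^{-\sigma t}\F^{-1}(hQ)(t)$. It remains to apply Plancherel's theorem.

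Let $g$ be the outer function with $|g|=1/W$ on $i\R$. Since $W\ge1$ is bounded, $g$ and $1/g$ belong to $H^\infty$. Splitting the Poisson integral of $\log W$ into intervals of length $2\pi$, we get $|1/g|\le e^{Cs}$ on the line $\Re p=\sigma$. On $i\R$,
\[
|g|\le1,\qquad|ga|\le1,\qquad|gb|\le1,\qquad|g(1-a-b\chi)|\le\e .
\]
Since $ga,gb\in e^{-Tp}H^\infty$, their moduli are at most $e^{-\sigma T}$ on $\Re p=\sigma$.

Put $Q=\Pi(K/g)$. Then $|Q|_\sigma\le Ce^{Cs}$ by (\ref{strip}). Also $\Pi(gQ)=K$, because $gQ=K-gP(K/g)$. Define
\[
A_0=P(Qga)-P(Qg),\qquad A_1=P(Qgb).
\]
Writing $P=I-\Pi$ and using (\ref{strip}), we get $\|A_0\|_*+\|A_1\|_*\le Ce^{Cs}$. In particular, $A_0,A_1\in H^2\cap H^\infty$. Finally,
\[
K-A_0-A_1\chi=Qg(1-a-b\chi)+\Pi(Qga)+\chi\,\Pi(Qgb).
\]
By (\ref{strip}), the norm $\|\cdot\|_*$ of the right side is at most $Ce^{Cs}(\e+e^{-\sigma T})$. $\Box$

\subsection*{Construction of the ripple}
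The $j$th term of the ripple will advance the process by a time $N_j$, with amplitude $\e_j$, on a fraction $\alpha_j$ of the frequencies. At each frequency, the predictor uses the last term that is present there and lies above the noise level. Dividing by $\e_j$ costs about $\alpha_j2^j$ in Lemma \ref{L2}. Every frequency has to be covered infinitely often, which requires $\sum\alpha_j=\infty$. The balance between these two requirements leads to the integral in Theorem \ref{T1}.

Let $\Bern_D$ be the class of entire functions of $\omega$ that have exponential type at most $D$ and are bounded on $\R$. By the Phragm\'en--Lindel\"of principle,
\begin{equation}\label{PL}
e^{-iN\omega}\Bern_D\subset e^{-(N-D)p}H^\infty,\qquad N\ge D .
\end{equation}
For $\kappa>0$ and an integer $M\ge3$, let $\rho_{\kappa,M}(\omega)$ be the probability density proportional to $(\sin t/t)^{2M}$, where $t=4\omega/\kappa$. Convolution with it maps $L_\infty(\R)$ into $\Bern_{8M/\kappa}$. The integral of $(\sin t/t)^{2M}$ over $|t|\le1$ is at least $2\cdot4^{-M}$, and the integral over $|t|>4$ is at most $8\cdot16^{-M}/(2M-1)$. Therefore
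\begin{equation}\label{tail}
\int_{|\omega|>\kappa}\rho_{\kappa,M}(\omega)d\omega\le e^{-M}.
\end{equation}

A {\it schedule} is a sequence $\alpha_j>0$ tending to zero, together with a partition of $\{1,2,\dots\}$ into consecutive finite blocks $I_1,I_2,\dots$ such that $\sum_{j\in I_\ell}\alpha_j=1$ for all $\ell$. Fix a schedule. For each $\ell$, divide $[0,\pi]$ from left to right into intervals of lengths $\pi\alpha_j$, $j\in I_\ell$. Let $\Delta_j\subset\R$ be the even $2\pi$-periodic extension of the interval with index $j$. Endpoints will be immaterial. For $j\in I_\ell$, put $j^*=\max I_{\ell+1}$ and
\begin{gather*}
\kappa_j=\alpha_j2^{j-j^*},\qquad M_j=2^{j^*+2},\qquad\rho_j=\rho_{\kappa_j,M_j},\qquad\tau_j=\Ind_{\Delta_j}*\rho_j,\\
D_j=\lceil8M_j/\kappa_j\rceil,\qquad N_j=4(D_1+\dots+D_j)-D_j,\qquad w_j=e^{-iN_j\omega}.
\end{gather*}
Then $\tau_j$ is an even trigonometric polynomial of degree at most $D_j$, and $0\le\tau_j\le1$. Define
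\begin{equation}\label{ripple}
r=\sum_{j\ge1}\e_j\tau_j(w_j+\bar w_j),\qquad s_n=\sum_{j\le n}\alpha_j2^j .
\end{equation}
The series converges uniformly and $|r|\le4\e_1<1$, so $r$ is a ripple. Let $r_j$ be its $j$th partial sum, with $r_0=0$. The definition of $N_j$ shows that $r_{j-1}\in\Bern_{N_j-3D_j}$.

\begin{lemma}\label{L3}
Let $S$ be a step filter, $\eta>0$, and $k\in\Ke$. Then, for all large $n$,
\[
\wE_{S+\eta r}(k,\delta)\le\delta e^{C(1+s_n)}\quad\hbox{if}\quad\e_{n+1}\le\delta\le\e_n .
\]
\end{lemma}

\pf{Lemma \ref{L3}}
Since $\wE_{\eta\chi}\le\max(1,1/\eta)\wE_\chi$ and $S/\eta$ is a step filter, it suffices to consider $\chi=S+r$. Let $k\in\K_\sigma$ and $n\in I_\ell$, where $\ell\ge2$. Put
\[
J_n=\{j\in I_{\ell-1}\cup I_\ell:\ j\le n\},\qquad
\Delta_j'=\Delta_j\setminus\bigcup_{j<j'\le n}\Delta_{j'}\quad(j\in J_n).
\]
The sets $\Delta_j'$ partition $\R$, since $J_n$ contains a whole block. Each of them meets $[0,\pi]$ in an interval, possibly empty. Note that $j^*\ge n$ for $j\in J_n$. Set
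\begin{gather*}
\tau_j'=\Ind_{\Delta_j'}*\rho_j,\qquad\Gamma_j=S*\rho_j+r_{j-1}+\e_jw_j,\\
b=\sum_{j\in J_n}\e_j^{-1}\tau_j'w_j,\qquad a=-\sum_{j\in J_n}\e_j^{-1}\tau_j'w_j\Gamma_j .
\end{gather*}
We apply Lemma \ref{L2} to these functions with $\e=\e_{n+1}$.

First, we check the delay. Both $\tau_j'$ and $\tau_j'(S*\rho_j+r_{j-1})$ belong to $\Bern_{N_j-D_j}$, and $w_j\in H^\infty$. By (\ref{PL}), $a,b\in e^{-T_np}H^\infty$, where
\[
T_n=\min_{j\in J_n}D_j\ge2^n/\max_{j\in J_n}\alpha_j .
\]
Since $\alpha_j\to0$ and $\min J_n\to\infty$, we have $e^{-\sigma T_n}\le\e_{n+1}$ for large $n$.

Next, we estimate $W$. The functions $\Gamma_j$ are uniformly bounded. Hence $|a|+|b|\le C/\e_n$, and
\begin{equation}\label{W1}
\log W\le C+3\cdot2^n\quad\hbox{on }\R .
\end{equation}
Let $Y_n$ be the union, over $j\in J_n$, of the closed $\kappa_j$-neighborhoods of the jump points of $S$, $\Ind_{\Delta_j}$ and $\Ind_{\Delta_j'}$. For any interval $I$ of length $2\pi$,
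\begin{equation}\label{meas}
{\rm mes}\,(Y_n\cap I)\le C\sum_{j\in J_n}\kappa_j\le C2^{-n}s_n .
\end{equation}
For $j\in J_n$ we have $e^{-M_j}\le\e_n^4$, so (\ref{tail}) gives
\begin{equation}\label{approx}
|\tau_j-\Ind_{\Delta_j}|+|\tau_j'-\Ind_{\Delta_j'}|+|S*\rho_j-S|\le C\e_n^4\quad\hbox{outside }Y_n .
\end{equation}
Let $j\in J_n$ and $\omega\in\Delta_j'\setminus Y_n$. We have
\begin{align*}
\chi-\Gamma_j-\e_j\bar w_j={}&(S-S*\rho_j)+\e_j(\tau_j-1)(w_j+\bar w_j)\\
&+\sum_{j<j'\le n}\e_{j'}\tau_{j'}(w_{j'}+\bar w_{j'})+(r-r_n).
\end{align*}
At $\omega$, the first three terms are $O(\e_n^4)$ by (\ref{approx}), and the last one is $O(\e_{n+1})$. By (\ref{approx}) again, the terms of $a$ and $b$ with indices other than $j$ contribute $O(\e_n^3)$ in total. Therefore, at $\omega$,
\[
|a|+|b|\le C/\e_j,\qquad
a+b\chi=\e_j^{-1}\tau_j'w_j(\chi-\Gamma_j)+O(\e_n^3)=1+O(\e_{n+1}/\e_j).
\]
It follows that
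\begin{equation}\label{W2}
\log W\le C+2^j\quad\hbox{on }\Delta_j'\setminus Y_n .
\end{equation}
Since ${\rm mes}\,(\Delta_j'\cap I)\le2\pi\alpha_j$, estimates (\ref{W1}), (\ref{meas}) and (\ref{W2}) give $\int_I\log W\,d\omega\le C(1+s_n)$. Lemma \ref{L2} completes the proof. $\Box$

\pf{Theorem \ref{T1}}
Clearly, (iii) implies (ii). Suppose that (ii) holds and (i) fails. Then $\varphi(L)=o(L)$, so $E_\chi(k_\lambda,\delta)=O(\delta^{1/2})$ for each $\lambda>0$. By Theorem \ref{T2} with $k=k_1$, this is false for almost every $\lambda>0$. Hence (ii) implies (i).

Assume (i). Then $\varphi$ is unbounded and $\sum2^{-n}\varphi(2^n)=\infty$. Put
\[
\beta_j=\min\bigl\{1,\ 2^{-j}(\varphi(2^j)-\varphi(2^{j-1}))+4^{-j}\bigr\}>0 .
\]
Changing the order of summation gives
\[
\sum_{j\ge1}2^{1-j}(\varphi(2^j)-\varphi(2^{j-1}))=\sum_{n\ge1}2^{-n}(\varphi(2^n)-\varphi(1))=\infty .
\]
So $\sum\beta_j=\infty$, while $\sum_{j\le n}\beta_j2^j\le\varphi(2^n)$. The numbers $\alpha_j'=\beta_j/(\beta_1+\dots+\beta_j)$ satisfy $\alpha_j'=o(\beta_j)$, and $\sum\alpha_j'=\infty$ by the Abel--Dini theorem. Form consecutive blocks, closing each one as soon as the sum of $\alpha_j'$ over it is at least $1$. Reduce the last term of each block so that the sum equals $1$. This gives a schedule with $\alpha_j=o(\beta_j)$, and hence with $1+s_n=o(\varphi(2^n))$.

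If $\e_{n+1}\le\delta\le\e_n$, then $\varphi(2^n)\le\varphi(\log(1/\delta))$. So (iii) follows from Lemma \ref{L3}. $\Box$

\pf{Theorem \ref{T3}}
Let $\bar v_\ell=\sup_{\nu\ge2^\ell}v(\nu)/\nu$; then $\bar v_\ell\to0$. Choose positive integers $q_\ell\to\infty$ with $q_\ell\le q_{\ell+1}\le q_\ell+1$, growing so slowly that $32^{q_\ell}\bar v_\ell\to0$. Take the schedule in which $I_\ell$ has $q_\ell$ elements and $\alpha_j=1/q_\ell$ for $j\in I_\ell$. Then $s_n=o(2^n)$, and Lemma \ref{L3} gives the required error bound.

Let $j\in I_\ell$. Then $j^*-j\le2q_\ell$, so
\[
M_j/\kappa_j=4q_\ell\,2^j4^{j^*-j}\le4\cdot2^j32^{q_\ell},\qquad N_j+D_j\le C2^j32^{q_\ell}.
\]
The Fourier coefficients of the $j$th term in (\ref{ripple}) have modulus at most $\e_j$. They vanish unless $N_j-D_j\le|\nu|\le N_j+D_j$, and these ranges are disjoint for different $j$. In the $j$th range, $|\nu|\ge2^j\ge2^\ell$. Hence, for large $j$,
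\[
v(|\nu|)\le C2^j32^{q_\ell}\bar v_\ell\le2^j,\qquad|c_\nu|\le\e_j\le e^{-v(|\nu|)} .\quad\Box
\]

\subsection*{Several filters and the ideal filter}
\pf{Theorem \ref{T4}}
Let us prove (i). Let $\mathcal N$ be the field of quotients of $H^\infty$ functions. It contains $H^2$ and all $K_\lambda$. Its elements are meromorphic in $\Cp$ and are determined by their boundary values. The set
\[
V=\Bigl\{(F_1,\dots,F_m)\in\mathcal N^m:\ \sum_{j=1}^mF_j\chi_j\in\mathcal N\Bigr\}
\]
is a vector space over $\mathcal N$, and $\sum F_j\chi_j$ is an $\mathcal N$-linear functional on it. Extending this functional to $\mathcal N^m$, we find $G_1,\dots,G_m\in\mathcal N$ such that $\sum F_j\chi_j=\sum F_jG_j$ on $V$.

Suppose that $E_\chi(k_\lambda,\delta)=O(\delta)$. Then the minimizers in Lemma \ref{L1}(i) stay bounded in $H^2$ as $\delta\to0$, and their residuals tend to zero. Passing to a weak limit, we get $K_\lambda=A_0+\sum_{j\ge1}A_j\chi_j$ with $A_j\in H^2$. Thus $(A_1,\dots,A_m)\in V$, and $K_\lambda-A_0=\sum_{j\ge1}A_jG_j$ in $\Cp$. So $\lambda$ is a pole of one of the functions $G_j$, which do not depend on $\lambda$. This proves (i).

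Let us prove (ii). Take $d_1=1/4$, and choose $0<d_{j+1}\le d_j/2$ with $\varphi(\log(1/d_{j+1}))\ge j\log(1/d_j)$. Choose integers $N_j$ with $N_0=0$ and $N_j-N_{j-1}\ge j\log(1/d_{j+2})$. With $w_j=e^{-iN_j\omega}$, define the ripples
\[
\chi_1=\sum_{j\ {\rm odd}}d_j(w_j+\bar w_j),\qquad\chi_2=\sum_{j\ {\rm even}}d_j(w_j+\bar w_j).
\]
For $d_{j+2}\le\delta\le d_{j+1}$, we use only the filter containing the $j$th term. It equals $\Gamma+d_j\bar w_j+O(d_{j+2})$ uniformly on $\R$, where $\Gamma$ is the sum of its earlier terms and $d_jw_j$. Apply Lemma \ref{L2} with
\[
b=w_j/d_j,\qquad a=-b\Gamma,\qquad T=N_j-N_{j-1},\qquad\e=d_{j+2}.
\]
Here $W\le C/d_j$. For $k\in\K_\sigma$ and large $j$, we have $e^{-\sigma T}\le d_{j+2}$, and
\[
\wE_\chi(k,\delta)\le Cd_j^{-C}\delta\le d_j^{-j}\delta\le\delta e^{\varphi(\log(1/\delta))}.\quad\Box
\]

\pf{Proposition \ref{P1}}
Let $\delta<1$ and $\theta=\theta(\lambda)$. Let $f_L$ be the outer function with modulus $\delta$ for $|\omega|\le\Omega$ and modulus $1$ for $|\omega|>\Omega$, and let $f_H=\delta/f_L$. Then $|f_L(\lambda)|=\delta^\theta$ and $|f_H(\lambda)|=\delta^{1-\theta}$.

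The lower bound in (i) follows from Lemma \ref{L1}(ii), applied to the pairs $(f,g)=(f_L,0)$ and $(f_H,f_H)$. For the upper bound, put
\[
A_L=K_\lambda\bigl(1-f_L/f_L(\lambda)\bigr),\qquad A_H=K_\lambda\bigl(1-f_H/f_H(\lambda)\bigr).
\]
These functions belong to $H^2\cap H^\infty$. Take $A_0=A_H$ and $A_1=A_L-A_H$. The residual in (\ref{lin}) has modulus $|K_\lambda|\delta^{1-\theta}$ inside the band and $|K_\lambda|\delta^\theta$ outside it. Also $\delta\|A_L\|_*\le C\delta^{1-\theta}$ and $\delta\|A_H\|_*\le C\delta^\theta$. This proves (i).

Let us prove (ii). If $\chi$ vanishes outside the band, then the pair $(cf_L,0)$ gives $E_\chi(k_\lambda,\delta)\ge c\delta^{\theta(\lambda)}$, and $\theta(\lambda)\to0$ as $\lambda\to+\infty$. In the other case, let $|c_\nu|\le Ce^{-\mu|\nu|}$ with $\mu>0$. Put
\[
T=\mu^{-1}\log(1/\delta),\qquad f=e^{-Tp}f_H,\qquad g=f\Bigl(S(0)+\sum_{\nu\le T}c_\nu e^{\nu p}\Bigr).
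\]
Then $f,g\in H^\infty$ and $\|g-\chi f\|_\infty\le C\delta$. After multiplying the pair by a constant, Lemma \ref{L1}(ii) gives $E_\chi(k_\lambda,\delta)\ge c\delta^{\lambda/\mu+1-\theta(\lambda)}$ for $\lambda>0$. The exponent tends to zero as $\lambda\to0$. $\Box$

\begin{remark}
Let $H_\chi f=\Pi(\chi f)$, $f\in H^2$, be the Hankel operator with symbol $\chi$, and put
\[
\mathcal M_\chi(\lambda,\delta)=\sup\{|f(\lambda)|:\ f\in H^2,\ \|f\|_2\le1,\ \|H_\chi f\|_2\le\delta\}.
\]
The proof of Lemma \ref{L1}, with $f=PX$ for the second inequality, shows that
\[
\mathcal M_\chi(\lambda,\delta)\le E_\chi(k_\lambda,\delta)\le\sqrt3\,(1+\|\chi\|_\infty)\,\mathcal M_\chi(\lambda,\delta).
\]
Hence a bounded symbol with $\mathcal M_\chi(\lambda,\delta)=O\bigl(\delta e^{\varphi(\log(1/\delta))}\bigr)$ at each $\lambda\in\Cp$ exists if and only if $\int_1^\infty\varphi(L)L^{-2}dL=\infty$.
\end{remark}

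\begin{remark}
Like the ideal low-pass filter, the filters constructed here are non-causal. The results measure how stably the information about the future in their output can be extracted. They are asymptotic, and we have not tried to optimize the noise level below which the perturbed filter is better than the ideal one.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Dokuchaev, N. (2008). Predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. {\it J. Phys. A} {\bf 41}, 382002. arXiv:0708.0347.
\item Dokuchaev, N. (2012). On predictors for band-limited and high-frequency time series. {\it Signal Processing} {\bf 92}. arXiv:1112.0100.
\item Douglas, R.G., Shapiro, H.S., and Shields, A.L. (1970). Cyclic vectors and invariant subspaces for the backward shift operator. {\it Ann. Inst. Fourier} {\bf 20}, 37--76.
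\item Duren, P. (1970). {\it Theory of $H^p$ Spaces}. Academic Press.
\item Durrett, R. (1984). {\it Brownian Motion and Martingales in Analysis}. Wadsworth.
\item G\'erard, P., and Grellier, S. (2014). Inverse spectral problems for compact Hankel operators. {\it J. Inst. Math. Jussieu} {\bf 13}, 273--301. arXiv:1201.4971.
\item Gonchar, A.A. (1968). On generalized analytic continuation. {\it Mat. Sbornik} {\bf 76(118)}.
\item Grabovsky, Y., and Hovsepyan, N. (2021). Optimal error estimates for analytic continuation in the upper half-plane. {\it Comm. Pure Appl. Math.} {\bf 74}. arXiv:1812.05715.
\item Koosis, P. (1988). {\it The Logarithmic Integral I}. Cambridge University Press.
\item Melkman, A.A., and Micchelli, C.A. (1979). Optimal estimation of linear operators in Hilbert spaces from inaccurate data. {\it SIAM J. Numer. Anal.} {\bf 16}, 87--105.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
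\item Ross, W.T., and Shapiro, H.S. (2002). {\it Generalized Analytic Continuation}. American Mathematical Society.
\end{list}

\end{document}
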